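# How Close Can a Dictionary-Independent Penalty Come to MUSIC?

Claude

*Autonomous unpublished manuscript*

**Abstract**

MUSIC recovers a matrix with $k$ nonzero rows and rank $k$ from noiseless measurements, provided that the measurements have rank $k$ and no inactive atom lies in their span. Augmented Bayesian compressive sensing pursues the same guarantee with a single cost function, but that cost depends on the dictionary. We study what a penalty can achieve without such dependence, allowing it to be non-convex and non-separable. Let $\kappa$ bound the condition number of the nonzero rows after rescaling, and let $\mu<1$ bound the cosine of the angle between an inactive unit-norm atom and the signal subspace. When $\kappa\mu<1$, the minimizers of one explicit norm place a fixed share of their weight on the true support, in all dimensions. Recovery is exact when $\kappa=1$. When $\kappa\mu>1$, every lower semicontinuous penalty that is coercive or depends only on the column space has, on some instance, a local minimizer whose share is arbitrarily small. This converse holds for large $k$, with $m\ge Ck^3$ atoms and $Ck\le n\le m-k$ measurements, and its dictionaries need not have full spark. We also show that for all $2\le k<n<m$, $\kappa>1$ and $\mu>0$, no continuous coercive penalty guarantees exact recovery, even on full-spark dictionaries.

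## 1 Introduction

Consider the noiseless model

$$Y=\Phi X_0, \tag{1}$$

where $\Phi\in\mathbb R^{n\times m}$ has columns (atoms) $\phi_1,\dots,\phi_m$ of unit $\ell_2$ norm and $X_0\in\mathbb R^{m\times t}$ has $k$ nonzero rows, with $k<n<m$. We work throughout in the full-rank regime $\operatorname{rank}[Y]=t=k$. If $\Phi$ has *full spark*, meaning that any $n$ columns are independent, then the MUSIC algorithm recovers $X_0$ [2].

A different way to estimate $X_0$ is to choose a penalty $f$ in advance and solve

$$\min_X f(X)\qquad\text{s.t. }\Phi X=Y. \tag{2}$$

The usual choices are separable, $f(X)=\sum_i h(\|x_{i\cdot}\|_2)$, where $x_{i\cdot}$ is the $i$-th row. The case $h(z)=z$ is M-Lasso.

Wipf, Yun and Ling [1] state two contrasting results about the full-rank regime. By their Lemma 1, separable penalties can fail whatever $h$ is used. By their Theorem 1, an augmented Bayesian cost has a single stationary point in the noiseless limit, and this point yields $X_0$. The Bayesian cost differs from the separable ones in two respects: it couples the rows, and it depends on $\Phi$.

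It is natural to ask whether coupling alone would suffice. For global minimizers it does, since the orthogonally weighted $\ell_{2,1}$ penalty of [6, 7] ignores $\Phi$ and still has $X_0$ as its only global minimizer. The appeal of the Bayesian cost, however, is the absence of other local minima.

We show that this property cannot be obtained from any lower semicontinuous, dictionary-independent penalty that is coercive or depends only on the column space. We also locate the point at which such penalties break down. With $\kappa$ and $\mu$ as in the abstract, the results are as follows.

- For $\kappa=1$, a convex penalty recovers $X_0$ for every $\mu<1$.
- For $\kappa>1$, $\mu>0$ and $k\ge2$, no continuous coercive penalty always recovers $X_0$ exactly.
- For $\kappa\mu<1$, the same convex penalty always puts a fixed share of its weight on the true support.
- For $\kappa\mu>1$, in sufficiently large dimensions and without a spark requirement, every penalty in the class has an instance with a local minimizer that almost ignores the true support.

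Section 2 defines the instances and penalties. Section 3 recalls the Bayesian cost and introduces the convex penalty. Section 4 states the results, Section 5 compares them with earlier work, and Section 6 gives the proofs.

## 2 MUSIC and Dictionary-Independent Penalties

Let $\Omega$ be the row support of $X_0$, let $\bar X_0\in\mathbb R^{k\times k}$ hold its nonzero rows, and let $P$ be the orthogonal projector onto $\operatorname{range}[Y]$. An index set used as a subscript selects columns of $\Phi$ and rows of $X$.

Because $\operatorname{range}[Y]=\operatorname{range}[\Phi_\Omega]$, every active atom satisfies $\|P\phi_i\|_2=1$. MUSIC selects the atoms with this property.

**Definition 1.** Let $\kappa\ge1$ and $0<\mu<1$. A pair $(\Phi,X_0)$ as in Section 1 is a *$(\kappa,\mu)$-instance* if

1. some rescaling of the rows of $\bar X_0$ has condition number at most $\kappa$, and
2. $\|P\phi_i\|_2\le\mu$ for all $i\notin\Omega$.

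Thus $\kappa=1$ means that the nonzero rows are orthogonal, with arbitrary lengths. Every pair with a full-spark dictionary is a $(\kappa,\mu)$-instance for some $\kappa$ and $\mu$. On every $(\kappa,\mu)$-instance, $X_0$ is the unique sparsest solution and MUSIC finds it.

All feasible points of (2) have rank $k$. We therefore regard a penalty as a real-valued function on the $m\times k$ matrices of rank $k$. It may be tuned to $m,n,k,\kappa,\mu$, but it may not depend on $\Phi$ or $Y$.

**Definition 2.** A penalty $f$ is *admissible* if it is lower semicontinuous and has at least one of the following properties.

- *Coercivity:* $f(X)\to\infty$ along every sequence on which $\|X\|_{\mathcal F}\to\infty$ and $\sigma_{\min}(X)$ stays bounded away from zero.
- *Invariance:* $f(X\Psi)=f(X)$ for every invertible $\Psi$.

No convexity, symmetry, smoothness or separability is required. All norms are coercive, as are the separable penalties with $h(z)=z^p$ or $h(z)=\log(z+\alpha)$, for $p,\alpha>0$. The orthogonally weighted penalty $\sum_i\|x_{i\cdot}(X^\top X)^{-1/2}\|_2$ is invariant.

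## 3 Revisiting the Bayesian Cost

Let $\Gamma=\operatorname{diag}(\gamma_i)\succeq0$, $\lambda>0$ and $\Sigma=\lambda I+\Phi\Gamma\Phi^\top$. For $t=k$, the augmented cost and estimator of [1] are

$$\mathcal L(\Gamma)=k\log|\Sigma|+n\log|Y^\top\Sigma^{-1}Y|,\qquad \hat X=\Gamma\Phi^\top\Sigma^{-1}Y .$$

If $i\in\Omega$, then $\phi_i\in\operatorname{range}[Y]$, and differentiation gives

$$\frac{\partial\mathcal L}{\partial\gamma_i}=(k-n)\,\phi_i^\top\Sigma^{-1}\phi_i<0 .$$

So from any $\Gamma$, adding $s$ to every active variance lowers the cost strictly as $s$ grows. Along this ray $\hat X\to X_0$. Indeed, $\hat X$ minimizes $\lambda^{-1}\|Y-\Phi X\|_{\mathcal F}^2+\sum_i\|x_{i\cdot}\|_2^2/\gamma_i$, and the minimum is at most $\|X_0\|_{\mathcal F}^2/s$. Hence the residual and the inactive rows vanish in the limit. This argument uses neither the spark nor the values of $\kappa$ and $\mu$. The Bayesian cost therefore has no trapping point on any instance in this paper.

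Row variances can also be assigned without reference to $\Phi$. Define

$$\|X\|_\pi^2\;\triangleq\;\min\{\operatorname{tr}\Gamma:\ \Gamma\text{ diagonal},\ \Gamma\succeq XX^\top\}\;=\;\max_A\|AX\|_{\mathcal F}^2, \tag{3}$$

where $A$ ranges over the $m\times m$ matrices with unit columns. The equality is semidefinite programming duality in the variable $A^\top A$. Both programs are strictly feasible, so both optima are attained.

The right side shows that $\|\cdot\|_\pi$ is a norm. It is the norm associated with Pietsch factorization [10], and for $k=1$ it is the $\ell_1$ norm. By a Schur complement, (2) with this penalty is a semidefinite program.

Let $\Gamma(X)$ be the minimizer in (3), with diagonal entries $\gamma_i(X)$. We measure the quality of an estimate by its *overlap* with the true support,

$$\omega(X)\triangleq\frac{\sum_{i\in\Omega}\gamma_i(X)}{\sum_{i=1}^m\gamma_i(X)} .$$

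This is the probability of drawing an active atom when atoms are sampled in proportion to their variances.

**Lemma 1.** *The minimizer $\Gamma(X)$ is unique, and for $X\neq0$,*
$$\omega(X)\le\sqrt k\,\|X_\Omega\|_{\mathcal F}/\|X\|_{\mathcal F}.$$

## 4 Analysis

Our main result applies to all admissible penalties.

**Theorem 1.** *Fix $\kappa>1$, $1/\kappa<\mu<1$ and $0<\epsilon<1$. There are constants $C$ and $k_0$, depending only on these three numbers, with the following property. Suppose that*

$$k\ge k_0,\qquad m\ge Ck^3,\qquad Ck\le n\le m-k .$$

*Then for every admissible penalty $f$ there is a $(\kappa,\mu)$-instance on which (2) has a local minimizer $X^*$ satisfying*

$$\|X^*_\Omega\, b\|_2\le\frac{\epsilon}{\sqrt k}\,\|X^*b\|_2\quad\text{for all }b\in\mathbb R^k. \tag{4}$$

*In particular $\omega(X^*)\le\epsilon$. In this instance $\bar X_0$ has rows of equal length and condition number $\kappa$, and $\sigma_{\min}(\Phi_\Omega)\ge(\mu-1/\kappa)/2$.*

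These instances are easy for MUSIC. The gap $1-\mu$ in its test, the conditioning of $\bar X_0$, and the lower bound on $\sigma_{\min}(\Phi_\Omega)$ are all independent of $f$ and of the dimensions. Even so, no vector in the column space of $X^*$ has appreciable energy on $\Omega$. If $f$ is convex, $X^*$ is a global minimizer.

The dictionary we construct has rank at least $n-k-1$. It need not have full spark, and the local minimizer need not be strict. When it is strict, full spark can be restored.

**Corollary 1.** *In Theorem 1, suppose that $f$ is continuous and that the constructed $X^*$ is a strict local minimizer, as it must be if $f$ is strictly convex. Then there is also a $(\kappa,\mu)$-instance with a full-spark dictionary and a local minimizer satisfying (4).*

Any continuous coercive $f$ is uniformly close to a penalty for which $X^*$ is strict, namely $f(X)+\delta\min\{1,\|X-X^*\|_{\mathcal F}\}$ with small $\delta>0$.

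The next result shows that the constant $1$ in the condition $\kappa\mu>1$ cannot be lowered.

**Theorem 2.** *On every $(\kappa,\mu)$-instance, in any dimensions, every local minimizer $\hat X$ of (2) with $f=\|\cdot\|_\pi$ satisfies*

$$\omega(\hat X)\ \ge\ \frac{\kappa^{-2}-\mu^2}{1-\mu^2}. \tag{5}$$

*If $\kappa=1$, then $X_0$ is the unique minimizer.*

Together the two theorems give a sharp threshold. Fix $\kappa$ and $\mu$ with $\kappa\mu\ne1$, and allow a different admissible penalty for each problem size. *A positive, dimension-free overlap can be guaranteed at all local minimizers of all $(\kappa,\mu)$-instances if and only if $\kappa\mu<1$.* One convex penalty covers this whole region, so non-convexity does not enlarge it.

Theorem 2 gives exact recovery only for orthogonal rows. For continuous coercive penalties this restriction is necessary, including under the spark assumption of [1].

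**Theorem 3.** *Let $2\le k<n<m$, $\kappa>1$ and $0<\mu<1$. For every continuous coercive penalty $f$, there is a $(\kappa,\mu)$-instance with a full-spark dictionary on which $X_0$ is not a global minimizer of (2).*

Coercivity cannot be replaced by invariance here, in view of the global guarantee in [7]. For the penalty studied there, the obstruction is the local one in Theorem 1.

## 5 Related Analytical and Algorithmic Work

The closest negative results concern global minimizers. Davies and Eldar [3] showed that mixed $\ell_{q,1}$ norms gain nothing from rank in the worst case, and Lemma 1 of [1] addresses all separable $h$. Petrosyan, Tran and Webster [6] argued that a rank-aware penalty cannot be continuous on the whole matrix space, and proposed one that is discontinuous where the rank changes. Its global guarantee was proved in [7]. Theorem 1 permits such discontinuities, covers that penalty, and uses only well-conditioned coefficients.

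Zhang, Wainwright and Jordan [8] constructed bad local minima for coordinate-separable penalties in noisy regression with one response. Their penalties may depend on the design, so their class and ours are incomparable. Traonmilin, Gribonval and Vaiter [9] optimize over convex penalties and show that $\ell_1$ is best for sparse vectors under criteria based on restricted isometries. In the full-rank regime M-Lasso is not the best convex choice. As noted at the end of Section 6, it can fail at $\kappa=1$ for every $\mu>0$, where $\|\cdot\|_\pi$ is exact.

Recovery of orthogonal rows from $k+1$ measurements was established for the unaugmented Bayesian cost by Wipf and Rao [4]; see also the discussion in [5]. Covariance matching also exploits uncorrelated rows [14]. Theorem 2 obtains recovery from $k+1$ measurements with a fixed norm in (2).

Several tools are borrowed. The factorization behind (3) is classical, and its semidefinite formulation is discussed by Tropp [10]. Lemma 2 below uses the standard maximum-volume exchange argument, as in [13]. Lemma 3 combines a Hadamard-product construction used by Saunderson et al. [11] with the rank-deficiency argument of Burer and Monteiro [12]. We prove the versions that we need.

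## 6 Proofs

### 6.1 Proofs of Lemma 1 and Theorem 2

*Proof of Lemma 1.* Fix an optimal $A$ in (3). Every optimal $\Gamma$ satisfies $(\Gamma-XX^\top)A^\top=0$ by complementary slackness. Since $A^\top A$ has unit diagonal, $\gamma_i=(XX^\top A^\top A)_{ii}$, which proves uniqueness.

Let $J$ be the diagonal projector onto $\Omega$. Then

$$\sum_{i\in\Omega}\gamma_i=\langle AJX,AX\rangle\le\|JX\|_\pi\|X\|_\pi .$$

The matrix $\|X_\Omega\|_{\mathcal F}^2J$ dominates $JXX^\top J$, so $\|JX\|_\pi\le\sqrt k\|X_\Omega\|_{\mathcal F}$. Taking $A=I$ in (3) gives $\|X\|_\pi\ge\|X\|_{\mathcal F}$. Dividing by $\operatorname{tr}\Gamma=\|X\|_\pi^2$ completes the proof. ∎

*Proof of Theorem 2.* By Definition 1 there is a positive diagonal $D$ with $D\preceq\bar X_0\bar X_0^\top\preceq\kappa^2D$. The atoms have unit norm, so

$$\|X_0\|_\pi^2\le\kappa^2\operatorname{tr}D=\kappa^2\operatorname{tr}(\Phi_\Omega D\Phi_\Omega^\top)\le\kappa^2\|Y\|_{\mathcal F}^2 .$$

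By convexity $\hat X$ is a global minimizer. Hence $\Gamma=\Gamma(\hat X)$ has $\operatorname{tr}\Gamma\le\kappa^2\|Y\|_{\mathcal F}^2$. On the other hand, writing $\omega=\omega(\hat X)$,

$$\|Y\|_{\mathcal F}^2=\|P\Phi\hat X\|_{\mathcal F}^2\le\sum_i\gamma_i\|P\phi_i\|_2^2\le\big(\omega+\mu^2(1-\omega)\big)\operatorname{tr}\Gamma .$$

These two inequalities give (5).

If $\kappa=1$, then $\omega=1$. Since $\|\hat x_{i\cdot}\|_2^2\le\gamma_i$, the matrix $\hat X$ is supported on $\Omega$. As $\Phi_\Omega$ has rank $k$, it follows that $\hat X=X_0$. ∎

### 6.2 Two lemmas for the lower bound

To prove Theorem 1 we first minimize $f$ over a closed set of matrices whose energy is spread over many rows. We then build a dictionary whose feasible set, near the minimizer, stays inside that closed set.

Fix integers $p>k$ and $m>p$, and put $\eta=k/(p-k)$. Say that row $i$ of $X$ is *covered* by a set $T$ of $p$ other row indices if

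$$x_{i\cdot}=\sum_{l\in T}c_l\,x_{l\cdot}\quad\text{for some }c\text{ with }\|c\|_2^2\le\eta .$$

Let $\mathcal K$ be the set of $m\times k$ matrices of rank $k$ in which every row is covered by some set. There are finitely many sets $T$, and $c$ ranges over a compact ball. Therefore $\mathcal K$ is closed among the matrices of rank $k$. It is also invariant under $X\mapsto X\Psi$ for invertible $\Psi$.

The key fact is that local membership in $\mathcal K$ is enforced by a few linear equations on a few rows.

**Lemma 2.** *For each $X\in\mathcal K$ there are a set $R$ of at most $p(p+1)$ indices and a subspace $\mathcal N\subset\mathbb R^m$ of dimension at most $p$ such that:*

1. *$X_R$ has rank $k$, and every row of $X$ is covered by a subset of $R$;*
2. *the vectors in $\mathcal N$ are supported on $R$ and orthogonal to the columns of $X$;*
3. *every $X'$ sufficiently close to $X$ whose columns are orthogonal to $\mathcal N$ belongs to $\mathcal K$.*

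*Proof.* Choose $T$ with $|T|=p$ to maximize the determinant of $M=X_T^\top X_T$. Then $M\succ0$. For $i\notin T$ put $\rho_i=x_{i\cdot}M^{-1}x_{i\cdot}^\top$. This is the smallest value of $\|c\|_2^2$ over all representations of row $i$ by the rows in $T$.

Let $M'=M+x_{i\cdot}^\top x_{i\cdot}$, so that $|M'|=(1+\rho_i)|M|$. The $p+1$ numbers $x_{l\cdot}M'^{-1}x_{l\cdot}^\top$, for $l\in T\cup\{i\}$, sum to $k$. One of them is therefore at most $k/(p+1)$. Deleting that row leaves $p$ rows whose Gram determinant is at least $(1-\frac k{p+1})|M'|$. Maximality of $T$ gives

$$\rho_i\le\frac{k}{p+1-k}<\eta .$$

The inequality is strict, so $T$ covers every row outside $T$ for all $X'$ near $X$.

For each $i\in T$, choose a covering set $T_i$ with coefficients $c^{(i)}$. Let $R=T\cup\bigcup_{i\in T}T_i$, and let $\mathcal N$ be spanned by the $p$ vectors $e_i-\sum_{l\in T_i}c^{(i)}_le_l$. If the columns of $X'$ are orthogonal to $\mathcal N$, the same coefficients cover the rows of $X'$ in $T$. All three claims follow. ∎

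The second lemma lets us give the atoms unit norm at the cost of only $k+1$ extra measurements.

**Lemma 3.** *Let $U\in\mathbb R^{m'\times k}$ have orthonormal columns and rows $u_i$ with $\|u_i\|_2^2\le\eta$. Let $r_1,\dots,r_{m'}\in[\beta,1]$, where $\beta>6\eta$. Then there is $W\in\mathbb R^{(k+1)\times m'}$ with $WU=0$ whose columns satisfy $\|w_i\|_2^2=r_i$.*

*Proof.* We may assume that any $k$ rows of $U$ are independent. Such matrices are dense among those with orthonormal columns, the condition $\beta>6\eta$ is strict, and the corresponding matrices $W$ lie in a compact set.

*Step 1: no restriction on the dimension.* Let $\Pi=I-UU^\top$ and $H=I-\Pi\circ\Pi$, where $\circ$ is the entrywise product. Each diagonal entry of $H$ lies in $[0,2\eta]$. The absolute values of the other entries in row $i$ sum to $\sum_{l\ne i}(u_iu_l^\top)^2\le\eta$. Thus $\|H\|_{\infty\to\infty}\le3\eta<1/2$.

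By the Neumann series, $d=(I-H)^{-1}r$ satisfies $\|d-r\|_\infty\le6\eta<\beta$, so $d>0$. The matrix $G=\Pi\operatorname{diag}(d)\Pi$ therefore satisfies

$$G\succeq0,\qquad G_{ii}=r_i,\qquad GU=0 .$$

*Step 2: dimension $k+1$.* Minimize $\|WU\|_{\mathcal F}^2$ over $W\in\mathbb R^{(k+1)\times m'}$ with the prescribed column norms. Suppose that at a minimizer $E=WU$ has rank $s\ge1$. The Lagrange conditions read $Eu_i^\top=\nu_iw_i$.

If $\nu_i\ne0$, then $w_i\in\operatorname{range}[E]$. If $\nu_i=0$, then $u_i^\top\in\ker E$, which can happen for at most $k-s$ indices. So the columns of $W$ span at most $k$ dimensions, and some unit vector $z$ is orthogonal to all of them.

For $y\in\mathbb R^{m'}$ consider the feasible curve

$$w_i(\theta)=\sqrt{1-\theta^2y_i^2/r_i}\;w_i+\theta y_iz .$$

The objective along this curve is

$$\|E\|_{\mathcal F}^2+\theta^2\Big(\|U^\top y\|_2^2-\sum_i\nu_iy_i^2\Big)+O(\theta^4).$$

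Hence $UU^\top-\operatorname{diag}(\nu)\succeq0$. Its inner product with $G$ gives $\sum_i\nu_ir_i\le0$. But $\sum_i\nu_ir_i=\sum_iw_i^\top Eu_i^\top=\|E\|_{\mathcal F}^2>0$, a contradiction. ∎

### 6.3 Proof of Theorem 1

*Step 1: parameters.* Put $\tau=(\mu-1/\kappa)/2$ and $\beta=1-\mu^2$. Choose a positive integer $a$ with $1/a<\min\{\epsilon,\beta/6\}$, and set

$$p=(a+1)k,\qquad \eta=\frac k{p-k}=\frac1a,\qquad N=2p(p+1),\qquad C=4(a+1)^2 .$$

The hypotheses give $m\ge kN$ and $n-2k-1\ge p$. Since $N=O(k^2)$, we can choose $k_0\ge\kappa^2$ so that $N^2e^{-\tau^2k/2}<1$ for all $k\ge k_0$. Hoeffding's inequality and a union bound then provide vectors $s_1,\dots,s_N\in\{\pm1\}^k$ with

$$|s_j^\top s_l|\le\tau k\qquad(j\ne l).$$

*Step 2: candidate signals.* Split the first $kN$ indices into consecutive blocks $\Omega_1,\dots,\Omega_N$ of size $k$. For each block define

$$B_j=I-\Big(1-\frac1\kappa\Big)\frac{s_js_j^\top}{k},\qquad F_j=\big((1-\tau^2)s_js_j^\top+\tau^2I\big)^{1/2}.$$

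The matrix $B_j$ has condition number $\kappa$, spectral norm one, and rows of equal length. The matrix $F_j$ has unit columns and smallest singular value $\tau$. If block $j$ is chosen as the support, these will be the coefficients and the active atoms.

Let

$$Q=\big[\,B_1^{-1}\ \cdots\ B_N^{-1}\ \ 0\,\big]\in\mathbb R^{k\times m},$$

with columns $q_i$. We claim that

$$\|F_jB_jq_i\|_2<\mu\qquad\text{for all }j\text{ and all }i\notin\Omega_j. \tag{6}$$

This is clear if $q_i=0$. Otherwise $q_i$ is a column of $B_l^{-1}=I+(\kappa-1)s_ls_l^\top/k$ for some $l\ne j$. Then

$$|s_j^\top q_i|\le1+(\kappa-1)\tau,\qquad\|q_i\|_2^2=1+\frac{\kappa^2-1}k\le2 .$$

Using $s_j^\top B_j=s_j^\top/\kappa$, $1/\kappa+\tau=\mu-\tau$ and $\mu>2\tau$, we obtain

$$\|F_jB_jq_i\|_2^2=(1-\tau^2)\frac{(s_j^\top q_i)^2}{\kappa^2}+\tau^2\|B_jq_i\|_2^2\le(\mu-\tau)^2+2\tau^2<\mu^2 .$$

*Step 3: a minimizer on $\mathcal K$.* Let $\mathcal A=\{X:QX=I\}$. The set $\mathcal K\cap\mathcal A$ is nonempty. To see this, take all $N$ blocks of $X$ equal to $(\sum_lB_l^{-1})^{-1}$ and all other rows zero. Each nonzero row is the average of $p$ copies of itself, and $1/p\le\eta$.

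Suppose first that $f$ is coercive. The set $\mathcal K\cap\mathcal A$ is closed, and $\sigma_{\min}(X)\ge1/\|Q\|_2$ on it. So $f$ attains its minimum over this set at some $X^\circ$.

Suppose instead that $f$ is invariant. It attains its minimum over the compact set $\{X\in\mathcal K:X^\top X=I\}$ at some $X^\circ$. By invariance, $X^\circ$ minimizes $f$ over all of $\mathcal K$.

*Step 4: the true support.* Apply Lemma 2 to $X^\circ$ to obtain $R$ and $\mathcal N$. At least $p(p+1)$ blocks are disjoint from $R$. The leverage scores $x^\circ_{i\cdot}(X^{\circ\top}X^\circ)^{-1}x_{i\cdot}^{\circ\top}$ sum to $k$. Hence one of these blocks, say $\Omega_j$, has total leverage at most $k/p^2$. Set

$$\Omega=\Omega_j,\qquad \bar X_0=B_j .$$

By the Cauchy–Schwarz inequality,

$$\|X^\circ_\Omega b\|_2\le\frac{\sqrt k}{p}\|X^\circ b\|_2=\frac{1}{(a+1)\sqrt k}\|X^\circ b\|_2\quad\text{for all }b. \tag{7}$$

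Since $R\subset\Omega^c$, the first part of Lemma 2 shows that $X^\circ_{\Omega^c}$ has rank $k$ and that

$$(x^\circ_{i\cdot}b)^2\le\eta\,\|X^\circ_{\Omega^c}b\|_2^2\quad\text{for all }i\text{ and }b. \tag{8}$$

In the coercive case, put $X^*=X^\circ$.

In the invariant case, first add $\delta\,x_{i\cdot}^{\circ\top}$ to $q_i$ for each $i\notin\Omega$. This adds $\delta$ times a positive definite matrix to $QX^\circ$. For a suitable small $\delta$, the new $QX^\circ$ is invertible and (6) still holds for the chosen $j$. Redefine $\mathcal A$ with the new $Q$, and put $X^*=X^\circ(QX^\circ)^{-1}$.

In both cases $X^*$ minimizes $f$ over $\mathcal K\cap\mathcal A$. The conclusions of Lemma 2 and the bounds (7) and (8) are unchanged by invertible right multiplication, so they hold for $X^*$.

*Step 5: the dictionary.* Consider the vectors in $\mathbb R^m$ that vanish on $\Omega$ and are orthogonal to the columns of $X^*$. They form a space of dimension $m-2k$ that contains $\mathcal N$. Since $p\le n-2k-1\le m-2k$, we can choose a matrix $Z$ with $n-2k-1$ independent rows in this space whose span contains $\mathcal N$. Let $z_i$ denote its columns. By (6), after scaling $Z$ down we have

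$$r_i\triangleq1-\|F_jB_jq_i\|_2^2-\|z_i\|_2^2\in[\beta,1]\qquad(i\notin\Omega).$$

Let $U$ be an orthonormal basis of the column space of $X^*_{\Omega^c}$. By (8), its squared row norms are at most $\eta$. Apply Lemma 3, and insert zero columns at the indices in $\Omega$. This gives $W\in\mathbb R^{(k+1)\times m}$ with $WX^*=0$ and $\|w_i\|_2^2=r_i$ for $i\notin\Omega$. Define

$$\Phi=\begin{bmatrix}F_jB_jQ\\ Z\\ W\end{bmatrix}\in\mathbb R^{n\times m},\qquad\text{so that}\qquad \Phi_\Omega=\begin{bmatrix}F_j\\0\\0\end{bmatrix},\quad Y=\begin{bmatrix}F_jB_j\\0\\0\end{bmatrix}.$$

All columns of $\Phi$ have unit norm, and its first $n-k-1$ rows are independent. The projector $P$ keeps the first $k$ coordinates, so (6) gives $\|P\phi_i\|_2<\mu$ for $i\notin\Omega$. Thus $(\Phi,X_0)$ is a $(\kappa,\mu)$-instance with $\sigma_{\min}(\Phi_\Omega)=\tau$.

*Step 6: local minimality.* Because $F_jB_j$ is invertible, the feasible set of (2) is

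$$\{X:\ QX=I,\ ZX=0,\ WX=0\}.$$

It contains $X^*$. Every feasible $X$ lies in $\mathcal A$ and has columns orthogonal to $\mathcal N$. By the third part of Lemma 2, every feasible $X$ sufficiently close to $X^*$ lies in $\mathcal K\cap\mathcal A$, and so $f(X)\ge f(X^*)$.

Finally, (7) gives (4), and Lemma 1 then gives $\omega(X^*)\le\epsilon$. ∎

### 6.4 Proof of Corollary 1

Choose a closed ball $\mathcal B$ of rank-$k$ matrices centered at $X^*$, small enough that $X^*$ is the only minimizer of $f$ among the feasible points in $\mathcal B$. The constant in (7) is strictly smaller than the one in (4), so we may also require that (4) hold throughout $\mathcal B$.

Since $n\le m-k$, there is an $n\times m$ matrix $\Phi'$ of rank $n$ with $\Phi'(X^*-X_0)=0$. For all small $\delta\neq0$, the matrix $\Phi+\delta\Phi'$ has rank $n$ and annihilates $X^*-X_0$. Null spaces vary continuously among matrices of rank $n$, and full-spark matrices are dense. After a further perturbation and column normalization, we therefore obtain full-spark dictionaries $\Phi^{(s)}\to\Phi$ and points $X^{(s)}\to X^*$ with $\Phi^{(s)}X^{(s)}=\Phi^{(s)}X_0$. Because (6) is strict, $(\Phi^{(s)},X_0)$ is a $(\kappa,\mu)$-instance for large $s$.

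Let $\hat X^{(s)}$ minimize $f$ over the points of $\mathcal B$ that are feasible for this instance. Any limit point of this sequence is feasible for $(\Phi,X_0)$ and has penalty at most $f(X^*)$, so it equals $X^*$. For large $s$, the point $\hat X^{(s)}$ is thus interior to $\mathcal B$ and is a local minimizer. ∎

### 6.5 Proof of Theorem 3

Suppose that $X_0$ is a global minimizer on every full-spark $(\kappa,\mu)$-instance. Take $\Omega=\{1,\dots,k\}$. Let $\mathcal U$ be the open set of $k\times k$ matrices with condition number below $\kappa$. For invertible $B$, let $g(B)$ be the penalty of the matrix that equals $B$ on $\Omega$ and zero elsewhere. We show that $g$ is locally constant on $\mathcal U$.

Fix distinct $i,l\in\Omega$ and a sign $\sigma$, and put $\alpha=e_i+\sigma e_l$. For $0<\delta<1$ and $\nu=\mu/2$, define

$$\phi_i=\sqrt{1-\delta^2}\,e_i+\delta e_l,\qquad \phi_l=\sigma\big(-\sqrt{1-\delta^2}\,e_i+\delta e_l\big),$$

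$$\phi_{k+1}=\nu e_l+\sqrt{1-\nu^2}\,e_{k+1},\qquad\phi_{k+2}=\nu e_l-\sqrt{1-\nu^2}\,e_{k+1}.$$

Let the other active atoms be the corresponding coordinate vectors. Fill the remaining $m-k-2\ge n-k-1$ columns with $e_{k+2},\dots,e_n$ and copies of $e_{k+1}$.

This dictionary has unit columns and rank $n$, and its active atoms are independent. Its inactive atoms have projections of length at most $\nu$ on $\operatorname{range}[\Phi_\Omega]$. It has the null vector

$$v=\alpha-\frac\delta\nu(e_{k+1}+e_{k+2}).$$

Let $\bar X_0=B\in\mathcal U$. Approximate the dictionary by full-spark dictionaries with unit columns. Close approximations give $(\kappa,\mu)$-instances and have null vectors converging to $v$. By continuity of $f$,

$$f(X_0+vz^\top)\ge f(X_0)\qquad\text{for all }z\in\mathbb R^k .$$

Letting $\delta\to0$ gives $g(B+\alpha z^\top)\ge g(B)$ whenever $B$ and $B+\alpha z^\top$ both lie in $\mathcal U$. Exchanging the two matrices gives equality.

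Since $k\ge2$, the matrices $\alpha z^\top$ span $\mathbb R^{k\times k}$. Any matrix near $B$ can therefore be reached by small steps in $k^2$ such directions without leaving $\mathcal U$. So $g$ is locally constant on $\mathcal U$. In particular it is constant on the ray $\{sI:s\ge1\}$, which contradicts coercivity. ∎

The same dictionaries show that M-Lasso can fail already at $\kappa=1$. Take $B=I$, $\alpha=e_1-e_2$ and $z=e_2$. As $\delta\to0$, the sum of the row norms of $X_0+vz^\top$ tends to $k-2+\sqrt2$, which is below the value $k$ at $X_0$.

## 7 Conclusions

Within the admissible class, coupling the rows cannot replace the dictionary dependence of the augmented Bayesian cost. A fixed convex norm matches MUSIC for orthogonal rows and keeps a positive overlap while $\kappa\mu<1$. Beyond that threshold, in large dimensions, every admissible penalty has an instance with a local minimizer of negligible overlap.

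Theorem 1 is a worst-case statement and does not say which local minimizer a particular algorithm reaches. It does not cover the boundary $\kappa\mu=1$, the range where $n$ is close to $k$, or penalties that depend on $Y$. We have proved its full-spark version only for strict local minimizers of continuous penalties.

## References

[1] D. Wipf, J.-M. Yun, and Q. Ling, "Augmented Bayesian compressive sensing," *Data Compression Conference*, 2015.

[2] P. Feng, "Universal minimum-rate sampling and spectrum-blind reconstruction for multiband signals," PhD thesis, University of Illinois, Urbana-Champaign, 1998.

[3] M. Davies and Y. Eldar, "Rank awareness in joint sparse recovery," *IEEE Trans. Info. Theory*, vol. 58, no. 2, pp. 1135–1146, 2012.

[4] D. Wipf and B. Rao, "An empirical Bayesian strategy for solving the simultaneous sparse approximation problem," *IEEE Trans. Signal Processing*, vol. 55, no. 7, pp. 3704–3716, 2007.

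[5] J. Kim, O. Lee, and J. Ye, "Compressive MUSIC: Revisiting the link between compressive sensing and array signal processing," *IEEE Trans. Info. Theory*, vol. 58, no. 1, pp. 278–301, 2012.

[6] A. Petrosyan, H. Tran, and C. Webster, "Reconstruction of jointly sparse vectors via manifold optimization," arXiv:1811.08778.

[7] A. Petrosyan, K. Pieper, and H. Tran, "Orthogonally weighted $\ell_{2,1}$ regularization for rank-aware joint sparse recovery: Algorithm and analysis," arXiv:2311.12282.

[8] Y. Zhang, M. Wainwright, and M. Jordan, "Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators," arXiv:1503.03188.

[9] Y. Traonmilin, R. Gribonval, and S. Vaiter, "A theory of optimal convex regularization for low-dimensional recovery," arXiv:2112.03540.

[10] J. Tropp, "Column subset selection, matrix factorization, and eigenvalue optimization," *ACM-SIAM Symp. Discrete Algorithms*, 2009.

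[11] J. Saunderson, V. Chandrasekaran, P. Parrilo, and A. Willsky, "Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting," *SIAM J. Matrix Anal. Appl.*, vol. 33, no. 4, 2012.

[12] S. Burer and R. Monteiro, "A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization," *Mathematical Programming*, vol. 95, 2003.

[13] F. de Hoog and R. Mattheij, "Subset selection for matrices," *Linear Algebra Appl.*, vol. 422, 2007.

[14] P. Pal and P. Vaidyanathan, "Pushing the limits of sparse support recovery using correlation information," *IEEE Trans. Signal Processing*, vol. 63, no. 3, 2015.
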